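\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\eps}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cQ}{\mathcal{Q}}

\title{On the Optimality of Uniform Sampling for Every Monotone Loss\\ and Every Norm Regularizer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the worst-case size of coresets for regularized loss minimization, for every nondecreasing loss and every regularizer that is a nondecreasing, polynomially growing function of a norm. The loss need not be convex, Lipschitz or continuous. The size is given by one explicit formula in the increments of the loss and the shattering dimension of the norm. The formula is tight up to polylogarithmic factors in the size and constant factors in the error, as soon as the dimension is at least the squared logarithm of the size. The upper bound is attained by uniform sampling. The lower bound holds for all coresets, even with negative weights, and for the number of bits in any data structure. So if any method always produces $\eps$-coresets of $m$ points, then $m\log^{O(1)}m$ uniformly random points form an $O(\eps)$-coreset. For logistic regression and support vector machines with Euclidean regularizers we also show that no data structure can save the factor $d$ needed to write the sampled points down, and that synthetic points do not help.
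\end{abstract}

\section{Introduction}

An instance of regularized loss minimization (RLM) consists of points $x_1,\dots,x_n\in\R^d$ of norm at most $R$ with labels $y_i\in\{-1,1\}$. One seeks a hypothesis $\beta\in\R^d$ minimizing $\sum_i\ell(-y_i\beta\cdot x_i)+\lambda\, r(\norm{R\beta})$, where the loss $\ell$ is nonnegative and nondecreasing. After absorbing the labels into the points, rescaling, and dividing by $n$, the objective becomes
\begin{equation}\label{eq:objective}
F_X(\beta)=\frac1n\sum_{i=1}^n\ell(\beta\cdot x_i)+\frac{r(\norm\beta)}{k},\qquad k=\frac n\lambda,
\end{equation}
with all points in a unit ball. Logistic regression has $\ell(z)=\ln(1+e^z)$, and the support vector machine (SVM) has $\ell(z)=\max(0,1+z)$.

When the data arrives in a stream, is spread over many machines, or is defined by a database join, one would like to replace it by a \emph{coreset}. This is a small weighted subset whose objective is within a factor $1\pm\eps$ of $F_X(\beta)$ for every $\beta$. Curtin, Im, Moseley, Pruhs and Samadian~\cite{CIMPS} set out to determine when RLM problems in general have small coresets, and when these can be computed in such settings. They proved that, under a scaling condition, $\tilde O(dk/\eps^2)$ uniformly random points suffice, and noted that uniform sampling can be implemented in all three settings. For logistic regression and SVM with the squared $2$-norm, they showed that any coreset may need about $k^{1/5}$ points. On this evidence they suggested that uniform sampling is close to optimal.

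There are reasons for doubt. Without a regularizer, uniform sampling fails on instances where importance sampling succeeds~\cite{MSSW}. For logistic regression restricted to $\norm\beta_2\le1$, discrepancy methods beat the $1/\eps^2$ rate of sampling~\cite{KL}. We show that the suggestion is nevertheless correct, for every loss and every norm.

\medskip
\noindent\textbf{Our Results:}
Let $g_B(s)=\ell(Bs)+r(B)/k$. This is the cost of a point with normalized score $s\in[-1,1]$ under a hypothesis of norm $B$. Let $D(\gamma)$ be the largest number of points in the unit ball that hypotheses of norm at most $1$ can label arbitrarily with margin $\gamma$. Define
\begin{equation}\label{eq:S}
S(\eps)=\sup\left\{\delta^2\cdot D\Big(\frac{b-a}2\Big)\cdot\frac{g_B(b)}{g_B(-1)}\ :\ B>0,\ \ -1\le a<b\le1,\ \ \delta=1-\frac{g_B(a)}{g_B(b)}\ge\eps\right\}.
\end{equation}
Our main result is that the optimal coreset size is $S(\eps)/\eps^2$, up to polylogarithmic factors in the size and constant factors in $\eps$. The ratio in~\eqref{eq:S} plays the role of the total sensitivity, and $D$ that of the VC-dimension. Bounding the three factors separately gives the bound of~\cite{CIMPS}. The true size is obtained by evaluating all three on the same interval of scores.

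In Section~\ref{sec:ub} we show that a uniform sample of $\tilde O(S(\eps)/\eps^2)$ points is an $O(\eps)$-coreset. In Section~\ref{sec:lb} we prove the matching lower bound, for coresets with arbitrary real weights and for the number of bits in an arbitrary data structure. Together these give Corollary~\ref{cor:main}:
\begin{quote}
\emph{If $d\ge\log^2m$ and every data set has an $\eps$-coreset of $m$ points, then for every data set a uniform sample of $m\log^{O(1)}m$ points is with high probability an $O(\eps)$-coreset.}
\end{quote}
The constants depend only on $\ell$ and $r$, and not on the norm, $k$ or $d$. In smaller dimensions $d\ge7$ we lose a further factor $m^{O(1/\sqrt d)}$. Our bounds are therefore not tight for constant $d$, but they give the right exponent whenever $d\to\infty$.

In Section~\ref{sec:examples} we evaluate~\eqref{eq:S} for the standard problems, with the outcome shown in Table~\ref{tab}. We then go further for logistic regression and SVM with the $2$-norm or its square. There any data structure needs $\tilde\Omega(d\,S_*/\eps^2)$ bits, which is the cost of storing the uniform sample. Replacing the data by freely chosen points of the unit ball saves at most polylogarithmic factors.

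\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
loss & $\norm\beta_1$ & $\norm\beta_2$ & $\norm\beta_2^2$\\
\midrule
logistic & $k$ & $k\min(k,\sqrt d)$ & $k$\\
SVM & $k$ & $k\min(k,\sqrt d)$ & $k\min(k,\sqrt d)$\\
step loss $\mathbf 1[z\ge-1]$ & $kd$ & $kd$ & $kd$\\
\bottomrule
\end{tabular}
\caption{The value $S_*$ for data in the Euclidean unit ball. If $d\ge\log^2(k/\eps)$, the optimal coreset size over all constructions is $S_*/\eps^2$, up to powers of $\log(k/\eps)$.}
\label{tab}
\end{table}

\noindent\textbf{Related Work on Coresets:}
The closest work is by Alishahi, Munteanu, Omlor and Phillips~\cite{AMOP}, which improves on~\cite{AP}. They study dimension-free sampling for Lipschitz losses with the three regularizers of Table~\ref{tab}. They prove that $O(k^2/\eps^2)$ samples suffice if $\ell(0)>0$. They obtain $\tilde O(k/\eps^2)$ for the $1$-norm, and for the squared $2$-norm when $|\ell'|\le\ell$. They give matching lower bounds on the number of samples for the logistic, sigmoid, hinge and ReLU losses, in the worst case over the dimension. Thus the first two rows of Table~\ref{tab}, with $d$ unbounded and read as sample sizes, are due to them. They also allow data of bounded average norm, which we do not consider. Our results cover all monotone losses and all norms, apply to each dimension separately, and compare sampling with every other form of compression.

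Mai, Musco and Rao~\cite{MMR} raised the lower bound of~\cite{CIMPS} to $\tilde\Omega(k)$ for logistic regression and SVM at constant error, by a communication argument. Unregularized logistic regression has no sublinear coresets in general, and is studied through a data parameter $\mu$~\cite{MSSW,MMR}. In that setting Dexter, Drineas and Khanna~\cite{DDK} prove lower bounds of $\tilde\Omega(d/\eps^2)$ and $\tilde\Omega(\mu d)$ bits, and ask whether a factor $d$ can be saved over storing a coreset. Theorem~\ref{thm:bits} answers the regularized form of this question in the negative.

Two results show where sampling can be beaten. Karnin and Liberty~\cite{KL} obtain $O(\sqrt d/\eps)$ points for logistic regression under the hard constraint $\norm\beta_2\le1$. Li, Lin and Woodruff~\cite{LLW} obtain $\tilde O(\eps^{-2d/(d+3)})$ points for SVM with additive error and bounded hypotheses in constant dimension. Our assumptions on the growth of $r$ and on $d$ exclude these two situations.

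We borrow several ideas. The function $D$ is the fat-shattering dimension~\cite{ABCH}, studied for linear functionals in~\cite{MS}. The halving argument in Lemma~\ref{lem:compare} is the disambiguation argument of Alon, Hanneke, Holzman and Moran~\cite{AHHM}. Isolating a small part of the data with one hypothesis goes back to~\cite{MSSW,CIMPS,MMR}. Li, Wang and Woodruff~\cite{LWW} used Fourier analysis on a cube to prove $\tilde\Omega(1/\eps^2)$ lower bounds in logarithmic dimension for the losses $|z|^p$. Their proof depends on the Fourier spectrum of the loss. Ours uses quadratic features so that only monotonicity is needed.

\section{Preliminaries}\label{sec:prelim}

We make the following assumptions throughout.
\begin{itemize}
\item The loss $\ell:\R\to[0,\infty)$ is nondecreasing and not constant, and $k\ge1$.
\item The function $r:[0,\infty)\to[0,\infty)$ is nondecreasing and positive on $(0,\infty)$. It grows polynomially, in the sense that $r(2B)/r(B)$ is bounded. An example is $r(B)=B^p$ with $p>0$.
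\item Data sets are finite multisets in a compact convex set $K=-K\subset\R^d$, and $|\beta\cdot x|\le\norm\beta$ for all $x\in K$. There are $e_1,\dots,e_d\in K$ and hypotheses $e_1^*,\dots,e_d^*$ of norm $1$ with $e_i^*\cdot e_j=\mathbf 1[i=j]$.
\end{itemize}
By Auerbach's lemma, the last assumption holds for every norm when $K$ is the unit ball of the dual norm $\norm\cdot_*$. It also holds, with the standard basis, for the $1$-norm when $K$ is the Euclidean ball.

The letters $c$ and $C$ denote positive constants that may change from line to line. All constants depend only on $\ell$ and $r$. We write $\log$ for the binary logarithm. Worst cases are taken over all data sets, with $k$ fixed.

Let $f(x,\beta)=\ell(\beta\cdot x)+r(\norm\beta)/k$. A function $\tilde F$ is an \emph{$\eps$-approximation} of $X$ if $|\tilde F(\beta)-F_X(\beta)|\le\eps F_X(\beta)$ for all $\beta$. An \emph{$\eps$-coreset} is a collection of points $x_i$ of $X$ with weights $u_i$ such that $\sum_iu_if(x_i,\cdot)$ is an $\eps$-approximation. A \emph{uniform sample} of size $m$ consists of $m$ independent uniform draws from $X$, each of weight $1/m$.

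An \emph{$\eps$-sketch} of $m$ bits consists of an encoder from data sets to $\{0,1\}^m$ and a decoder from $\{0,1\}^m$ to functions, which may share random bits. For each $X$, the decoded function must be an $\eps$-approximation with probability at least $2/3$. The memory of a streaming algorithm that outputs an $\eps$-approximation is a sketch, and so is a summary sent by one machine to another.

Points $x_1,\dots,x_D\in K$ are \emph{$\gamma$-shattered} if for every $\sigma\in\{-1,1\}^D$ some $\beta$ with $\norm\beta\le1$ satisfies $\sigma_j\,\beta\cdot x_j\ge\gamma$ for all $j$. For $0<\gamma\le1$, let $D(\gamma)$ be the largest size of a $\gamma$-shattered set.

\begin{observation}\label{obs:shatter}
Points $x_j\in K$ are $\gamma$-shattered if and only if $\norm{\sum_j\alpha_jx_j}_*\ge\gamma\norm\alpha_1$ for all $\alpha$. Moreover $1\le D(\gamma)\le d$, and $D(\gamma)=d$ for $\gamma\le1/d$.
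\end{observation}
\begin{proof}
For the forward direction, take $\sigma$ to be the signs of $\alpha$. Conversely, the image of the unit ball under $\beta\mapsto(\beta\cdot x_j)_j$ is compact and convex, with support function $\alpha\mapsto\norm{\sum_j\alpha_jx_j}_*$. So the inequality says that this image contains the cube $[-\gamma,\gamma]^D$. In particular shattered points are linearly independent. The hypotheses $\frac1i\sum_{j\le i}\sigma_je_j^*$ show that $D(1/i)\ge i$ for $i\le d$.
\end{proof}

\begin{observation}\label{obs:base}
There are constants $B_0,c_0>0$ such that $1-g_{B_0}(-1)/g_{B_0}(1)\ge c_0$. Hence $S(\eps)\ge c_0^2$ for $\eps\le c_0$.
\end{observation}
\begin{proof}
Choose $B_0$ with $\ell(B_0)>\ell(-B_0)$. As $k\ge1$, we may take $c_0=\frac{\ell(B_0)-\ell(-B_0)}{\ell(B_0)+r(B_0)}$.
\end{proof}

From now on $0<\eps\le\eps_0$, where $\eps_0\le\min(c_0/2,1/200)$ is a sufficiently small constant. We write $\Phi(\eps)=S(\eps)/\eps^2$, which lies in $[4,\infty]$.

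\section{Upper Bound for Uniform Sampling}\label{sec:ub}

\begin{theorem}\label{thm:ub}
Suppose that $\Phi=\Phi(\eps)$ is finite and $m\ge C\Phi\log^6\Phi$. For every data set, a uniform sample of size $m$ is a $200\eps$-coreset with probability at least $1-1/m$.
\end{theorem}

The loss may look different at each of infinitely many scales $B=\norm\beta$, so we cannot take a union bound over scales. Instead we use the fact that rescaling a hypothesis does not change the order of the scores. The first lemma shows that there are few approximate orders.

\begin{lemma}\label{lem:compare}
Let $x_1,\dots,x_N\in K$ with $N\ge2$, and let $A\ge0$. There is a family of at most $N^{4A\log N}$ maps $\chi$, from ordered pairs of distinct indices to $\{+,-\}$, with the following property. For every $\theta$ with $\norm\theta\le1$, writing $s_i=\theta\cdot x_i$, some $\chi$ in the family satisfies
\begin{equation}\label{eq:compare}
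\chi(i,i')=\operatorname{sign}(s_i-s_{i'})\qquad\text{whenever } s_i\ne s_{i'}\text{ and }D(|s_i-s_{i'}|/2)\le A .
\end{equation}
\end{lemma}
\begin{proof}
Each $\theta$ defines a partial map on pairs through~\eqref{eq:compare}. Say that a class $\mathcal H$ of these partial maps shatters a set of pairs if every assignment of signs to the set occurs in $\mathcal H$. Let $\nu(\mathcal H)$ be the number of shattered sets, so $\nu(\mathcal H)\ge1$ when $\mathcal H$ is nonempty.

Suppose that a nonempty set of pairs is shattered. Choose one $\theta$ for each assignment, and let $\gamma$ be the least of the finitely many values $|s_i-s_{i'}|/2$ that arise on this set. Then $D(\gamma)\le A$, and the points $(x_i-x_{i'})/2\in K$ are $\gamma$-shattered. So the set has at most $A$ elements, and $\nu(\mathcal H)\le N^{2A}$.

For a given pair, let $\mathcal H_+$ and $\mathcal H_-$ be the subclasses with value $+$ and $-$ there. A set shattered by either one avoids the pair and is shattered by $\mathcal H$. If both shatter it, then $\mathcal H$ also shatters its union with the pair. Thus $\nu(\mathcal H)\ge\nu(\mathcal H_+)+\nu(\mathcal H_-)$.

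Given $\theta$, build $\chi$ by scanning the pairs in a fixed order, starting with the full class $\mathcal H$. At each pair, propose the sign whose subclass has the larger $\nu$, preferring $+$ in a tie. If $\theta$ prescribes the opposite sign, record the pair, use the prescribed sign, and replace $\mathcal H$ by the subclass with that sign. Otherwise use the proposed sign and leave $\mathcal H$ unchanged. Each recorded pair at least halves $\nu(\mathcal H)$, and the map of $\theta$ stays in $\mathcal H$. So at most $2A\log N$ pairs are recorded. The set of recorded pairs determines $\chi$.
\end{proof}

Write $S=S(\eps)$. If $g_B(1)\ge2g_B(-1)$, then taking $a=-1$ and $b=1$ in~\eqref{eq:S} gives $g_B(1)/g_B(-1)\le4S$. By Observation~\ref{obs:base}, it follows that
\begin{equation}\label{eq:ratio}
g_B(1)\le C_0S\,g_B(-1)\qquad\text{for all }B>0 .
\end{equation}

\begin{lemma}\label{lem:signs}
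Let $m$ be as in Theorem~\ref{thm:ub} and fix $x_1,\dots,x_{2m}\in K$. Let $\sigma_1,\dots,\sigma_m$ be independent random signs, and let $Z(v)=\sum_{i\le m}\sigma_i(v_i-v_{m+i})$. With probability at least $1-1/(2m)$, for every $\beta\ne0$ the vector $f=(f(x_i,\beta))_{i\le2m}$ satisfies $|Z(f)|\le25\eps\norm f_1$.
\end{lemma}
\begin{proof}
Write $\beta=B\theta$ with $\norm\theta=1$, and let $s_i=\theta\cdot x_i$ and $P=g_B(-1)$. Then $f_i=g_B(s_i)\ge P$. For each $j\ge0$ with $2^j\le C_0S$, define $\psi^j\in[0,1]^{2m}$ by
\[
\psi^j_i=\min\Big(1,\max\Big(0,\frac{f_i}{2^jP}-1\Big)\Big).
\]
By~\eqref{eq:ratio} we have $f=P\mathbf 1+\sum_j2^jP\psi^j$, and $Z(\mathbf 1)=0$. Let $T_j=\norm f_1/(2^jP)$. Then $\psi^j$ has at most $T_j$ nonzero entries, and $T_j\ge m/2^j$.

\emph{Approximating one level.} Fix $j$, write $\psi=\psi^j$, and let $\eta\in[2\eps,1]$ be a power of two. Suppose that $\psi_i-\psi_{i'}\ge\eta$. Then $f_i\ge2^jP(1+\psi_i)$ and $f_{i'}\le2^jP(1+\psi_{i'})$, so $1-f_{i'}/f_i\ge\eta/2\ge\eps$. Applying~\eqref{eq:S} with $a=s_{i'}$ and $b=s_i$ gives
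\[
D\Big(\frac{s_i-s_{i'}}2\Big)\le A_{j,\eta}:=\frac{4S}{2^j\eta^2}.
\]
Take $\chi$ from Lemma~\ref{lem:compare} with $A=A_{j,\eta}$. It correctly compares any two indices whose $\psi$-values differ by at least $\eta$.

Let $\deg(i)$ be the number of $i'$ with $\chi(i,i')=+$. We claim that $\psi_i\ge\psi_{i'}+2\eta$ implies $\deg(i)>\deg(i')$. Indeed, if $\chi(i',i'')=+$ then $\psi_{i''}<\psi_{i'}+\eta\le\psi_i-\eta$, and so $\chi(i,i'')=+$. In addition $\chi(i,i')=+$.

Sort the indices by increasing degree, breaking ties by index. Let $v^\eta_i$ be the minimum of $\psi$ over $i$ and all later indices, rounded down to a multiple of $\eta$. By the claim,
\[
\max(0,\psi_i-3\eta)\le v_i^\eta\le\psi_i .
\]
The vector $v^\eta$ is nondecreasing in the sorted order, so given $\chi$ there are at most $(2m+1)^{1/\eta}$ possibilities for it. Since $A_{j,\eta}\ge c/\eta^2$, the vector $v^\eta$ lies in a set of size $\exp(CA_{j,\eta}\log^2m)$ that depends on neither $\beta$ nor the signs.

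\emph{Chaining.} Set $v^\eta=0$ for $\eta=2$, and let $\eta_0$ be the power of two in $[2\eps,4\eps)$. Then $v^{\eta_0}$ is the sum of the increments $v^\eta-v^{2\eta}$ over the powers of two $\eta\in[\eta_0,1]$. Each increment has Euclidean norm at most $6\eta\sqrt{T_j}$ and lies in a fixed set of size $\exp(CA_{j,\eta}\log^2m)$. There are $O(\log m)$ values of $j$ and $O(\log m)$ values of $\eta$. Hoeffding's inequality gives $\Pr[|Z(v)|>2\tau\norm v_2]\le2e^{-\tau^2}$ for each fixed $v$. By a union bound, with probability at least $1-1/(2m)$, for all $\beta$, $j$ and $\eta$,
\[
|Z(v^\eta-v^{2\eta})|\le C\eta\sqrt{T_jA_{j,\eta}}\,\log m\le C\sqrt{T_jS/2^j}\,\log m\le CT_j\sqrt{S/m}\,\log m .
\]
Multiplying by $2^jP$ and summing over $j$ and $\eta$, the increments contribute at most $C\sqrt{S/m}\,\log^3m\cdot\norm f_1$ to $|Z(f)|$. By the choice of $m$, this is at most $\eps\norm f_1$.

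The remainder $\psi-v^{\eta_0}$ at level $j$ has entries in $[0,12\eps]$, and vanishes at $i$ unless $2^jP<f_i$. The sum of $2^jP$ over such $j$ is at most $2f_i$. So the remainders contribute at most $24\eps\norm f_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ub}]
Let $F_1$ and $F_2$ be the objectives of two independent uniform samples, and let $F=F_X$. Suppose that $|F_1-F|>200\eps F$ at some $\beta$, which must be nonzero, and fix such a $\beta$. By~\eqref{eq:ratio}, the variance of $F_2$ at $\beta$ is at most $C_0SF^2/m\le\eps^2F^2$. So with probability at least $1/2$ we have $|F_2-F|\le100\eps F\le F/2$. In that case $|F_1-F_2|\ge100\eps F$ and $F_1+F_2\le3F+|F_1-F_2|$. Therefore $|F_1-F_2|>25\eps(F_1+F_2)$.

Swapping the $i$th points of the two samples at random, independently for each $i$, does not change their joint distribution. So by Lemma~\ref{lem:signs}, the last inequality holds for some $\beta\neq0$ with probability at most $1/(2m)$. Hence the first sample fails with probability at most $1/m$.
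\end{proof}

\section{General Lower Bound on Coreset Size}\label{sec:lb}

\begin{theorem}\label{thm:lb}
Let $d\ge7$, $m\ge2$ and $L=2m^{1/\sqrt d}\log m$. Suppose that $mL^C\le\Phi(\eps)$. Then some data set of at most $mL^C$ points has no $c\eps$-coreset of $m$ points, even with arbitrary real weights. Moreover, there is no $c\eps$-sketch of $m$ bits.
\end{theorem}

In particular, if $S(\eps)$ is infinite then no bound on the size of $c\eps$-coresets holds. Combining the two theorems gives the optimality of uniform sampling.

\begin{corollary}\label{cor:main}
Let $d\ge7$, $m\ge2$ and $\eps\le c\eps_0$. Suppose that every data set has an $\eps$-coreset of $m$ points, or that there is an $\eps$-sketch of $m$ bits. Then for every data set and every $m'\ge Cm^{1+C/\sqrt d}\log^Cm$, a uniform sample of size $m'$ is a $C\eps$-coreset with probability at least $1-1/m'$. If $d\ge\log^2m$, then $m'=O(m\log^Cm)$ suffices.
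\end{corollary}
\begin{proof}
Theorem~\ref{thm:lb} gives $\Phi(\eps/c)<mL^C$. Apply Theorem~\ref{thm:ub} with $\eps/c$ in place of $\eps$.
\end{proof}

The hard instance has three indices, one for each factor of $\Phi(\eps)$. There are about $g_B(b)/g_B(-1)$ clusters. Each cluster has about $(\delta/\eps)^2$ positions, and each position holds about $D((b-a)/2)$ points. Every point hides one bit. Using few coordinates, a hypothesis selects one cluster and one hyperplane of positions, and gives all other points a very negative score. Sums over hyperplanes determine the Fourier transform of the hidden bits, and we show that an approximate Fourier transform reveals a constant fraction of their information.

\subsection{Choosing the Interval and the Points}

We first arrange that the loss is not too flat on the interval we use.

\begin{lemma}\label{lem:witness}
Let $S'\le S(\eps)$ be finite. There are $B>0$, $-1\le a<b\le1$ and $V\ge g_B(b)$ such that, with
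\[
\gamma=\frac{b-a}2,\qquad P=g_B(-1),\qquad\Delta=g_B(b)-g_B(a),\qquad\delta=\frac\Delta V,\qquad H=\frac{D(\gamma)V}P,
\]
we have $\delta\ge c\eps$, $\delta\ge c\gamma$ and $\delta^2H\ge cS'$.
\end{lemma}
\begin{proof}
Take $(B,a,b)$ with value at least $S'/2$ in~\eqref{eq:S}, and let $V=g_B(b)$. If $\delta\ge\gamma$ we are done. Otherwise it suffices to find a new choice with the same $\gamma$, with $\delta\ge c\gamma$, and with $V/P$ at least half its old value.

If $V\ge2P$, cover $[-1,b]$ by at most $2/\gamma$ subintervals of length $2\gamma$. On one of them $g_B$ increases by at least $(V-P)\gamma/2\ge\gamma V/4$. Use that subinterval, keeping $B$ and $V$.

If $V<2P$, switch to $B=B_0$ and $V=g_{B_0}(1)$, and cover $[-1,1]$ in the same way. By Observation~\ref{obs:base}, some subinterval has $\delta\ge c_0\gamma/2$. The new ratio $V/P$ is at least $1$.
\end{proof}

Next we free $q$ directions from a shattered set, losing only a factor $q+1$ in its size.

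\begin{lemma}\label{lem:split}
Let $1\le q<d$, and let $J\le\max(1,D(\gamma)/(q+1))$ be a positive integer. There are $v_1,\dots,v_J\in(q+1)K$ and, for each $\sigma\in\{0,1\}^J$, a hypothesis $\beta_\sigma$ of norm at most $1$, such that for all $j\le J$ and $l\le q$,
\[
\beta_\sigma\cdot v_j=\gamma\sigma_j,\qquad\beta_\sigma\cdot e_l=0,\qquad e_l^*\cdot v_j=0 .
\]
\end{lemma}
\begin{proof}
If $J=1$, take $v_1=e_{q+1}$ and $\beta_\sigma=\gamma\sigma_1e_{q+1}^*$. Otherwise take $q+1$ disjoint blocks of $J$ points from a $\gamma$-shattered set. Let $E$ be the span of $e_1,\dots,e_q$.

Suppose that each block $i$ has a linear combination $y_i$, with coefficients of $1$-norm one, such that $\norm{y_i-z_i}_*<\gamma$ for some $z_i\in E$. The $q+1$ vectors $z_i$ are dependent, say $\sum_i\tau_iz_i=0$ with $\norm\tau_1=1$. Then $\norm{\sum_i\tau_iy_i}_*<\gamma$, contradicting Observation~\ref{obs:shatter}.

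So for some block $x_1,\dots,x_J$, every combination $\sum_j\alpha_jx_j$ is at $\norm\cdot_*$-distance at least $\gamma\norm\alpha_1$ from $E$. By duality, this distance is the maximum of $\beta\cdot\sum_j\alpha_jx_j$ over the hypotheses of norm at most $1$ that vanish on $E$. As in Observation~\ref{obs:shatter}, these hypotheses realize every vector of $[-\gamma,\gamma]^J$ on the block. Set $v_j=x_j-\sum_{l\le q}(e_l^*\cdot x_j)e_l$.
\end{proof}

\subsection{The Instance}\label{sec:instance}

Fix the quantities of Lemma~\ref{lem:witness}. Let $h\ge0$ and $w\ge2$ be integers with $q:=(h+1)(2h+1)<d$, and put $\Gamma=(h+1)w$. Let $M$, $N$ and $J$ be positive integers such that $M\le\min(w^h,V/P)$, $N=w^{h'}$ with $0\le h'\le h$, and $J$ is as in Lemma~\ref{lem:split}. Put $n=MNJ$.

Choose any $M$ vectors $t\in\{0,\dots,w-1\}^h$ as \emph{clusters}. The \emph{positions} are the $N$ vectors $z\in\{0,\dots,w-1\}^h$ supported on the first $h'$ coordinates. There are exactly $q$ monomials $\mu_1,\dots,\mu_q$ of degree at most two in the $2h$ variables $(t,z)$. Let $\varphi(t,z)=\sum_l\mu_l(t,z)e_l$, which lies in $qw^2K$. For $\xi\in\{0,1\}^n$, the data set $X_\xi$ consists of the points
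\[
x_{t,z,j}=\frac{\varphi(t,z)+\xi_{t,z,j}v_j}\rho\in K,\qquad\text{where }\rho=qw^2+q+1 .
\]
Write $F_\xi$ for its objective. All of these data sets are drawn from one ground set of at most $2n$ points.

Given a cluster $t'$, a position $y$ and an integer $0\le s'\le h(w-1)^2$, define
\begin{equation}\label{eq:penalty}
\pi(t,z)=\norm{t-t'}_2^2+(z\cdot y-s')^2 .
\end{equation}
This is zero if $t=t'$ and $z\cdot y=s'$, and is at least $1$ otherwise. Let $\Lambda_0=C\Gamma^2$ for a sufficiently large $C$. For $\Lambda\in[\Lambda_0,2\Lambda_0]$, expand $a-\Lambda\pi=\sum_l\theta_l\mu_l$, and for $\sigma\in\{0,1\}^J$ set $\beta=\rho B(2\beta_\sigma+\sum_l\theta_le_l^*)$. Then
\begin{equation}\label{eq:score}
\beta\cdot x_{t,z,j}=B\big(a+(b-a)\sigma_j\xi_{t,z,j}-\Lambda\pi(t,z)\big).
\end{equation}
Let $\cQ$ be the set of all hypotheses obtained in this way.

Each $\beta\in\cQ$ has norm at most $\Gamma^CB$, so $r(\norm\beta)\le\Gamma^Cr(B)$. At most a $1/M$ fraction of the points have $\pi=0$, and these have loss at most $\ell(Bb)\le V$. All other points have loss at most $\ell(-B)$. Hence, for a constant $C_1$,
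\begin{equation}\label{eq:Q}
F_\xi(\beta)\le Q:=\frac VM+\Gamma^{C_1}P\qquad\text{for all }\xi\text{ and all }\beta\in\cQ .
\end{equation}

We show that the functions $F_\xi$ are well separated on $\cQ$. This uses the following counting fact.

\begin{lemma}\label{lem:count}
There is an absolute constant $0<\alpha<1$ such that, for every unitary $n\times n$ matrix $U$ and every $\xi\in\{0,1\}^n$, at most $2^{n/2}$ vectors $\xi'\in\{0,1\}^n$ satisfy $\norm{U(\xi-\xi')}_1\le\alpha n$.
\end{lemma}
\begin{proof}
View $U(\xi-\xi')$ as a vector in $\R^{2n}$, where its $1$-norm is at most $2\alpha n$. Round each coordinate toward zero to an integer. There are $2^{O(\alpha\log(1/\alpha))n}$ possible results. The squared rounding error in a coordinate is at most the absolute value of that coordinate, so the total squared error is at most $2\alpha n$. As $U$ is unitary, two vectors $\xi'$ with the same result are at Hamming distance at most $8\alpha n$. So each result arises from $2^{O(\alpha\log(1/\alpha))n}$ vectors. Take $\alpha$ small.
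\end{proof}

\begin{lemma}\label{lem:packing}
Let
\[
\eps_1=\frac{\alpha\Delta}{16\,MQ\,\min(N,\Gamma^2)\sqrt N}.
\]
Any function on $\cQ$ is within uniform distance $2\eps_1Q$ of $F_\xi$ for at most $2^{n/2}$ vectors $\xi$.
\end{lemma}
\begin{proof}
Suppose that $|F_\xi-F_{\xi'}|\le4\eps_1Q$ on $\cQ$, and let $\zeta=\xi-\xi'$. Define $Y(t,y,s)\in\R^J$ and $G(p)\geq 0$ by
\[
Y(t,y,s)_j=\sum_{z:\,z\cdot y=s}\zeta_{t,z,j},\qquad
G(p)=\frac1{\Lambda_0}\int_{\Lambda_0}^{2\Lambda_0}\Big[\ell\big(B(b-\Lambda p)\big)-\ell\big(B(a-\Lambda p)\big)\Big]\,d\Lambda .
\]
Then $G(0)=\Delta$. For $p\ge1$, a change of variables gives
\[
G(p)=\frac1{p\Lambda_0}\left(\int_{a-\Lambda_0p}^{b-\Lambda_0p}\ell(B\tau)\,d\tau-\int_{a-2\Lambda_0p}^{b-2\Lambda_0p}\ell(B\tau)\,d\tau\right)\le\frac{2\gamma\,\ell(-B)}{\Lambda_0}\le\frac{2\gamma V}{M\Lambda_0}\le\frac\Delta{2M\Gamma^2}.
\]
Here we used $\ell(-B)\le P\le V/M$, and then $\delta\ge c\gamma$ and the choice of $\Lambda_0$.

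By~\eqref{eq:score}, the average of $n(F_\xi(\beta)-F_{\xi'}(\beta))$ over $\Lambda$ is the inner product of $\sigma$ with
\begin{equation}\label{eq:mix}
\sum_{t,s}G\big(\norm{t-t'}_2^2+(s-s')^2\big)\,Y(t,y,s).
\end{equation}
Let $\sigma$ select first the positive and then the negative coordinates of this vector. It follows that~\eqref{eq:mix} has $1$-norm at most $8n\eps_1Q$.

Now choose $(t',y,s')$ to maximize $\norm{Y(t',y,s')}_1$. This vector has coefficient $\Delta$ in~\eqref{eq:mix}. There are at most $M\Gamma^2$ other terms, and their coefficients sum to at most $\Delta/2$. Therefore
\[
\norm{Y(t,y,s)}_1\le16n\eps_1Q/\Delta\qquad\text{for all }t,y,s .
\]
Let $\omega$ be a primitive $w$th root of unity, and let $U$ be the unitary Fourier transform over positions:
\[
(U\zeta)_{t,y,j}=\frac1{\sqrt N}\sum_z\omega^{z\cdot y}\zeta_{t,z,j}=\frac1{\sqrt N}\sum_s\omega^s\,Y(t,y,s)_j .
\]
For each $y$, the product $z\cdot y$ takes at most $\min(N,\Gamma^2)$ values. Summing over the $MN$ pairs $(t,y)$ gives
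\[
\norm{U\zeta}_1\le M\sqrt N\,\min(N,\Gamma^2)\cdot\frac{16n\eps_1Q}\Delta=\alpha n .
\]
The claim follows from Lemma~\ref{lem:count}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lb}}

It suffices to treat $m$ larger than a constant, under the hypothesis $mL^{C_4}\le\Phi(\eps)$ for a constant $C_4$ chosen below. Smaller $m$ are then covered by increasing $C$, since $L\ge2$. We may also assume that $\eps\ge c_0(mL^{C_4})^{-1/2}$. Indeed, raising $\eps$ to this value preserves the hypothesis by Observation~\ref{obs:base}, and strengthens the conclusion. Thus $\log(1/\eps)=O(\log m)$.

Apply Lemma~\ref{lem:witness} with $S'=\eps^2mL^{C_4}$, and put $n_0=\lceil m\log^2m\rceil$. We first choose the parameters of the instance so that
\begin{equation}\label{eq:goal}
n_0\le n\le mL^C\qquad\text{and}\qquad\eps_1\ge c\eps .
\end{equation}

If $D(\gamma)\ge2n_0$, take $h=0$, $w=2$, $M=N=1$ and $J=n_0$. Then $Q\le CV$, so $\eps_1\ge c\delta\ge c\eps$.

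Now suppose that $D(\gamma)<2n_0$. Let $h$ be the largest integer with $(h+1)(2h+1)<d$ and $h\le\lceil\log n_0\rceil$. Since $d\ge7$, we have $h\ge1$. Let $w=\lceil n_0^{1/h}\rceil$. Either $w=2$ or $h\ge\sqrt d/4$, and in both cases $\Gamma\le L^C$. Set
\[
M=\min\Big(n_0,\ \max\Big(1,\Big\lfloor\frac V{\Gamma^{C_1}P}\Big\rfloor\Big)\Big),\qquad
J=\min\Big(\Big\lceil\frac{n_0}M\Big\rceil,\ \max\Big(1,\Big\lfloor\frac{D(\gamma)}{q+1}\Big\rfloor\Big)\Big).
\]
Let $N\geq 1$ be the least power of $w$ with $MNJ\ge n_0$. These choices are admissible because $w^h\ge n_0$, and they give $n_0\le n\le wn_0$. Choose a constant $C_2$ with $L^{C_2}\ge4(q+1)\Gamma^{C_1}$. Then $MJ\ge\min(n_0,H/L^{C_2})$. There are two cases.
\begin{itemize}
\item Suppose that $H\ge n_0L^{C_2}$. Then $N=1$. Since $D(\gamma)<2n_0$, we also have $V/P\ge\Gamma^{C_1}$, and hence $MQ\le2V$. So $\eps_1\ge c\delta\ge c\eps$.
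\item Suppose that $H<n_0L^{C_2}$. Then $N\le wn_0L^{C_2}/H$ and $MQ\le(1+\Gamma^{C_1})V$. So $\eps_1\ge L^{-C_3}\delta\sqrt{H/m}$ for a constant $C_3$ that does not depend on $C_4$. Take $C_4=2C_3$. As $\delta^2H\ge c\eps^2mL^{C_4}$, we get $\eps_1\ge c\eps$.
\end{itemize}
This establishes~\eqref{eq:goal}. Note also that $\eps_1\le1$.

Suppose that every $X_\xi$ has an $\eps_1$-coreset of $m$ points. There are at most $(2n)^m$ ways to choose the points from the ground set. For each choice, the functions $\sum_iu_if(x_i,\cdot)$ with real weights, restricted to $\cQ$, form a space of dimension at most $m$. In the uniform norm, the ball of radius $2Q$ in this space has an $\eps_1Q$-net of size at most $(5/\eps_1)^m$. By~\eqref{eq:Q}, the coreset of $X_\xi$ lies in one of these balls and is within $\eps_1Q$ of $F_\xi$. So $F_\xi$ is within $2\eps_1Q$ of a net element, and Lemma~\ref{lem:packing} gives
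\[
2^n\le(10n/\eps_1)^m\,2^{n/2}.
\]
Thus $n=O(m\log m)$, which contradicts $n\ge m\log^2m$ for large $m$. Giving the regularizer its own weight, as in~\cite{AMOP}, adds one dimension to each space and does not affect this conclusion.

Finally, suppose that there is an $\eps_1$-sketch of $m$ bits. By averaging, its random bits can be fixed so that it succeeds on at least two thirds of the data sets $X_\xi$. By~\eqref{eq:Q} and Lemma~\ref{lem:packing}, each of the $2^m$ decoded functions serves at most $2^{n/2}$ of them. So $m\ge n/2-1$, again a contradiction. \qed

\section{Logistic Regression and SVM}\label{sec:examples}

In this section $K$ is the Euclidean unit ball, $S_*$ is the relevant entry of Table~\ref{tab}, and tildes hide powers of $\log(k/\eps)$. The logistic and SVM losses are $1$-Lipschitz. With any of the three regularizers they satisfy
\begin{equation}\label{eq:floor}
g_B(-1)\ge cB/k,
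\end{equation}
because $\ell(-B)\ge c$ for $B\le1/2$ and $r(B)\ge B/2$ for $B\ge1/2$.

\subsection{The Number of Points}

\begin{corollary}\label{cor:table}
For each problem in Table~\ref{tab} we have $S(\eps)=\tilde\Theta(S_*)$. If $d\ge\log^2(k/\eps)$, then the worst-case size of a smallest $\eps$-coreset is $\tilde\Theta(S_*/\eps^2)$, and a uniform sample attains it. For the step loss, here and in Table~\ref{tab}, the hidden factors in the size also include powers of $\log d$.
\end{corollary}
\begin{proof}
The second claim follows from the first by Theorems~\ref{thm:ub} and~\ref{thm:lb}, as $m^{1/\sqrt d}=O(1)$ when $m\le kd/\eps^2$.

We begin with $D$. For the $2$-norm, any $D$ points of $K$ have a signed sum of length at most $\sqrt D$. Together with the example of orthonormal vectors, Observation~\ref{obs:shatter} gives $D(\gamma)=\min(d,\lfloor\gamma^{-2}\rfloor)$. For the $1$-norm, $D(\gamma)$ is no larger. Moreover, by Banaszczyk's theorem~\cite{Ban}, any $D$ points of $K$ have a signed sum of $\infty$-norm $O(\sqrt{\log2D})$. So for the $1$-norm $\gamma D(\gamma)\le C\sqrt{\log(2/\gamma)}$.

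\emph{Upper bounds.} Consider a term of~\eqref{eq:S} for the logistic or SVM loss. In the notation of Lemma~\ref{lem:witness}, with $V=g_B(b)$, it equals $D(\gamma)\Delta^2/(VP)$. We have $V\ge\max(\Delta,P)$, and $\Delta/P\le Ck\gamma$ by~\eqref{eq:floor}. So the term is at most $CD(\gamma)\min(k\gamma,k^2\gamma^2)$, and $\delta\ge\eps$ forces $\gamma\ge c\eps/k$. This gives $\tilde O(k)$ for the $1$-norm, and $O(\min(k\sqrt d,k^2))$ for the $2$-norm and its square.

The logistic loss also satisfies $\ell'\le\min(1,\ell)\le\sqrt\ell$, so $\Delta^2\le4B^2\gamma^2V$. With the squared $2$-norm we have $P\ge B^2/k$, and the term is at most $4k\gamma^2D(\gamma)\le4k$.

\emph{Lower bounds.} Let $1/(2k)\le\gamma\le1/2$ and $b=a+2\gamma$. For SVM take $B=2$ and $a=-1/2$. For the logistic loss with $r(B)=B$, take $a=0$ and let $B\to\infty$, so that $g_B(s)/B\to\max(s,0)+1/k$. In both cases $\delta\ge1/3$ and $V/P\ge k\gamma$, so $S(\eps)\ge ck\gamma D(\gamma)$. Take $\gamma=1/2$ for the $1$-norm, and $\gamma=1/(2\min(k,\sqrt d))$ otherwise.

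For the logistic loss with the squared $2$-norm, take $B=\ln2k$, $a=-1$ and $b=0$. Then $\delta\ge c$ and $V/P\ge ck/\log^2(2k)$.

\emph{The step loss.} If $B\le1$ then $g_B$ is constant on $[-1,1]$, and if $B>1$ then $V/P\le k+1$. So $S(\eps)\le(k+1)d$. Taking $B=2$ and a short interval around $-1/2$ gives $S(\eps)\ge ckd$.
\end{proof}

The step loss satisfies the scaling condition of~\cite{CIMPS}. So over the class of problems that they treat, no construction improves on their bound $\tilde O(dk/\eps^2)$ by more than logarithmic factors.

\subsection{The Number of Bits}

Theorem~\ref{thm:lb} charges a sketch about one bit for each sampled point, whereas storing a point takes about $d$ bits. For Euclidean regularizers this factor is also necessary.

\begin{theorem}\label{thm:bits}
Let the loss be logistic or SVM, let the regularizer be $\norm\beta_2$ or $\norm\beta_2^2$, and let $d\ge C\log^2(k/\eps)$. The smallest $\eps$-sketch has $\tilde\Theta(dS_*/\eps^2)$ bits. Moreover, for some data set, every $\eps$-approximation of the form $\sum_{i\le m}u_if(\tilde x_i,\cdot)$, with arbitrary points $\tilde x_i\in K$ and weights $u_i\ge0$, has $m=\tilde\Omega(S_*/\eps^2)$.
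\end{theorem}
\begin{proof}
\emph{Rounding.} Consider an $\eps$-approximation of the stated form. Evaluating at $\beta=0$ shows that $\sum_iu_i\le2$. Move each point to an $(\eps/k)$-net of $K$ of size $(3k/\eps)^d$, and round each weight to a multiple of $\eps/(km)$. At a hypothesis of norm $B$, this changes the value by at most $(\eps/k)(2B+g_B(1))$. Since $g_B(1)\le g_B(-1)+2B$, by~\eqref{eq:floor} the change is $O(\eps)F_X(\beta)$. The result is described by $O(md\log(k/\eps)+m\log m)$ bits. With Corollary~\ref{cor:table}, this proves the upper bound. It also shows that the last claim follows from the lower bound on bits, which we now prove.

\emph{The instance.} Let $h=\lceil2\log(k/\eps)\rceil$, $w=2$, $q=(h+1)(2h+1)$ and $d'=d-q\ge d/2$. Let $L=h^{C_5}$ for a large constant $C_5$. Choose an offset $o$, an amplitude $A$ and a number $\gamma$ as follows.
\begin{center}
\begin{tabular}{lccc}
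\toprule
 & $o$ & $A$ & $\gamma$\\
\midrule
SVM, either regularizer & $-1$ & $1$ & $\max(1/\sqrt{d'},L/k)$\\
logistic, $\norm\beta_2$ & $0$ & $k/\eps$ & $\max(1/\sqrt{d'},L/k)$\\
logistic, $\norm\beta_2^2$ & $0$ & $\ln(k/\eps)$ & $\max(1,L/k)$\\
\bottomrule
\end{tabular}
\end{center}
In each case, for all real $\tau$,
\begin{equation}\label{eq:odd}
\ell(o+\tau)-\ell(o-\tau)=\tau,\qquad\ell(o+\tau)\le|\tau|+A\gamma,\qquad\ell(o-A)\le\eps/k .
\end{equation}
Let $M=\lfloor k\gamma/L\rfloor\ge1$, and let $N$ be the largest power of two not exceeding $c_1/(\gamma\eps)^2$, for a small constant $c_1$. If $\eps_0$ is small enough in terms of $c_1$ and $C_5$, then $N\ge\max(1,\gamma^{-2})$. Also $M,N\le2^h$, and
\[
n:=MN=\Omega\Big(\frac k{L\gamma\eps^2}\Big)=\tilde\Omega(S_*/\eps^2).
\]
Use the clusters, the positions and the map $\varphi$ of Section~\ref{sec:instance}, with the standard basis. The data points are
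\[
x_{t,z}=\frac{\varphi(t,z)+v_{t,z}}{q+1},
\]
where $v_{t,z}$ is zero in the first $q$ coordinates and has entries $\pm1/\sqrt{d'}$ in the last $d'$. At least half of all $N\times d'$ sign matrices have operator norm at most $C(\sqrt N+\sqrt{d'})$~\cite[Theorem 4.4.5]{Ver}. We require the signs of each cluster to form such a matrix, which leaves at least $2^{nd'-M}$ data sets. By the Cauchy--Schwarz inequality, each cluster $t$ and each unit vector $\theta$ then satisfy
\begin{equation}\label{eq:flat}
\sum_z|\theta\cdot v_{t,z}|\le C\big(\sqrt N+N/\sqrt{d'}\big)\le C\gamma N .
\end{equation}

\emph{The queries.} Fix a cluster $t'$, a position $y$, and a unit vector $\theta$ supported on the last $d'$ coordinates. For $s'=0,\dots,h$, let $\pi$ be as in~\eqref{eq:penalty}. As before, there are hypotheses $\beta_{s'}^\pm$ with
\[
\beta_{s'}^\pm\cdot x_{t,z}=o\pm A\,\theta\cdot v_{t,z}-2A\pi(t,z).
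\]
The two have the same norm, which is at most $h^CA$. When the regularizer is squared we have $A\le h$. So for large $C_5$, in all cases $2(h+1)\big(1+r(\norm{\beta^\pm_{s'}}_2)\big)\le LA$.

Put $W=A\gamma/M$, so that $W\ge LA/k$. Each point of cluster $t'$ has $\pi=0$ for exactly one $s'$. Any point with $\pi\ge1$ has loss at most $\eps/k$. From~\eqref{eq:odd} and~\eqref{eq:flat} we obtain
\begin{gather*}
\sum_{s'}\big(F_X(\beta^+_{s'})+F_X(\beta^-_{s'})\big)\le CW,\\
\Big|\sum_{s'}(-1)^{s'}\big(F_X(\beta^+_{s'})-F_X(\beta^-_{s'})\big)-\frac An\,\theta\cdot\sum_z(-1)^{z\cdot y}v_{t',z}\Big|\le\frac{(h+1)\eps}k\le\eps W .
\end{gather*}

\emph{Counting.} Suppose that one function is an $\eps$-approximation of two of our data sets, with vectors $v$ and $v'$. The last two inequalities hold for every $\theta$, and $nW/A=\gamma N$. Hence
\[
\Big\lVert\sum_z(-1)^{z\cdot y}(v_{t',z}-v'_{t',z})\Big\rVert_2\le C\eps\gamma N\qquad\text{for all }t'\text{ and }y .
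\]
By Parseval's identity, $\sum_z\norm{v_{t',z}-v'_{t',z}}_2^2\le C\eps^2\gamma^2N^2\le Cc_1N$, where $C$ does not depend on $c_1$. Each differing sign contributes $4/d'$ to this sum. So for small $c_1$, the two data sets differ in at most a tenth of their $nd'$ signs. One function therefore serves at most $2^{nd'/2}$ data sets. Fixing the random bits as before, a sketch needs at least $nd'/2-M-1=\tilde\Omega(dS_*/\eps^2)$ bits.
\end{proof}

\end{document}
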